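# The Exact Minimax Regret of Multi-View Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-view regression the input is divided into views, and the best linear predictor from each view is assumed to be within $\epsilon$ of the best linear predictor from all of them. For two views, Kakade and Foster proved that a shrinkage estimator has regret at most $4\epsilon+\sum_i\lambda_i^2/n$, where the $\lambda_i$ are the canonical correlations.

We determine the minimax regret of their problem, including the leading constant, for every correlation spectrum. The formula is exact up to a factor $1+o(1)$ whenever its value is much larger than $1/n$ and much smaller than $1$. It identifies every valid bound of their form. For example, the constant 4 can be replaced by $9/8$, and no estimator permits a smaller one. The result extends to any number of views. We also come within any fixed factor $1+\eta$ of this value, without knowing $\epsilon$ and with probability $1-\delta$, at an additive cost of order $\log(2/\delta)/n$. Only second moments are assumed.

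## 1 Introduction

Unlabeled data can reduce the need for labels only if something ties the input distribution to the prediction task. In multi-view learning [Blum and Mitchell, 1998] the tie is redundancy: each of several views, such as the audio and the video of a speaker, nearly suffices for prediction. Good predictors must then rely mostly on what the views share, and unlabeled data reveal what that is.

Kakade and Foster [2007] made this precise for linear regression with two views. They assume that the second moments of the input are known, that $\mathbb E[y^2|x]\le1$, and that restricting to either view costs at most $\epsilon$ in squared loss. Their main theorem uses canonical correlation analysis (CCA) to obtain expected regret at most

$$4\epsilon+\frac1n\sum_i\lambda_i^2 \tag{1}$$

from $n$ labeled examples of one view. They prove no lower bound.

Our main result identifies the smallest worst-case regret $M$ that any estimator can have in this setting. Let

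$$R=\inf_{a,b>0}\left\{(a+b)\epsilon+\frac1n\sum_i\left(1-\sqrt{\frac{ab(1-\lambda_i^2)}{a+b\lambda_i^2}}\right)_+^2\right\}.$$

For every spectrum, $\epsilon$ and $n$ for which $R$ is finite, we prove

$$(1-5\sqrt R)\sqrt R-\sqrt{2/n}\ \le\ \sqrt M\ \le\ \sqrt R. \tag{2}$$

Thus $M/R\to1$, uniformly over spectra, as $R\to0$ and $nR\to\infty$. The value $R$ never exceeds (1), and it can be small when (1) is infinite. We prove a corresponding result for $k$ views of unequal quality, also when the labeled examples show more views than the predictor may use. A further theorem removes the need to know $\epsilon$ and gives a high probability bound.

The proof of (1) first reduces the assumption to approximate agreement of the two single-view predictors. That step loses information. We work with the assumption itself, which confines the joint predictor to an intersection of ellipsoids, one for each view, with no common axes in general. The lower bound needs a prior that lies inside all of them and is nearly as hard as a Gaussian prior. We construct it with the Gaussian correlation inequality.

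Section 2 gives the setting and the geometry of two views. Section 3 states the results and proves the upper and lower bounds. The Discussion treats some consequences and earlier work, and the Appendix contains the remaining proofs.

## 2 Preliminaries

### 2.1 Regression with Several Views

Let $(x,y)$ have distribution $D$, where $x=(x^{(1)},\dots,x^{(k)})$ and $k\ge2$. Each view has finitely or countably many square integrable coordinates. Following Kakade and Foster, we assume throughout that the second moments of $x$ are known and that $\mathbb E[y^2|x]\le1$. We write $\mathrm{loss}(g)=\mathbb E(g(x)-y)^2$.

Let $H$ be the closed span in $L^2(D)$ of all the coordinates. Its elements are the linear predictors, and its inner product is known to the learner. Let $P_\nu$ be the orthogonal projection of $H$ onto the closed span of view $\nu$, and put $Q_\nu=I-P_\nu$. The best linear predictor $f$ is the projection of $y$ onto $H$, so $\|f\|\le1$. The best one from view $\nu$ is $P_\nu f$.

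**Assumption 1** *(Multi-View Assumption). For given $\epsilon_1,\dots,\epsilon_k>0$,*
$$\mathrm{loss}(P_\nu f)-\mathrm{loss}(f)=\|Q_\nu f\|^2\le\epsilon_\nu\qquad(\nu=1,\dots,k).$$

Let $S$ project onto the closed span of the views shown in the labeled sample. Let $T$ project onto the closed span of those among them that the predictor may use. We number the views so that $P_1\preceq T\preceq S$. An estimator $\widehat f$ takes values in the range of $T$, and its regret is

$$\mathrm{regret}(\widehat f)=\mathrm{loss}(\widehat f)-\mathrm{loss}(Tf)=\|\widehat f-Tf\|^2 .$$

The setting of (1) is $k=2$ and $S=T=P_1$. We call it the *basic setting*.

### 2.2 The Canonical Basis

In the basic setting we use the canonical basis $e_1,e_2,\dots$ of the first view, whose existence we assume as Kakade and Foster do. It is an orthonormal basis of the range of $P_1$ with

$$P_1P_2e_i=\lambda_i^2e_i,\qquad 1\ge\lambda_1\ge\lambda_2\ge\dots\ge0 .$$

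For $a,b>0$ define

$$c_{a,b}(\lambda)=\frac{1-\lambda^2}{\lambda^2/a+1/b},\qquad w_{a,b}(\lambda)=\Big(1-\sqrt{c_{a,b}(\lambda)}\Big)_+ .$$

The next lemma, proved in the Appendix, describes what the two constraints imply for the canonical coefficients.

**Lemma 1.** *For all $a,b>0$ and $h\in H$,*
$$\sum_i c_{a,b}(\lambda_i)\langle h,e_i\rangle^2\le a\|Q_1h\|^2+b\|Q_2h\|^2 .$$
*For each $i$, equality holds for some $h_i$ with $P_1h_i=e_i$.*

## 3 Learning

The learner receives $n$ independent labeled examples. Define the minimax regret

$$M=\inf_{\widehat f}\sup_D\ \mathbb E\,\mathrm{regret}(\widehat f).$$

The supremum is over all $D$ with the given second moments that satisfy $\mathbb E[y^2|x]\le1$ and Assumption 1. The estimators may depend on the $\epsilon_\nu$.

### 3.1 An Optimal Shrinkage Estimator

A *filter* is a Hilbert–Schmidt operator $W$ on $H$ with $W=TWS$. Fix an orthonormal basis $(u_i)$ of the range of $T$. From one labeled example the learner can form

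$$z_W=y\sum_i (W^*u_i)(x)\,u_i .$$

Let $\widehat f_W$ be the sample average of $z_W$. For $\mathbf a\in[0,\infty)^k$, call $W$ *admissible for* $\mathbf a$ if

$$(T-W)^*(T-W)\preceq\sum_\nu a_\nu Q_\nu . \tag{3}$$

The admissible filters form a closed convex set. If it is nonempty, let $W_{\mathbf a}$ be its element of least Hilbert–Schmidt norm and put $d(\mathbf a)=\|W_{\mathbf a}\|_{HS}^2$. Otherwise put $d(\mathbf a)=\infty$. Define

$$R=\inf_{\mathbf a}\Big\{\sum_\nu a_\nu\epsilon_\nu+\frac{d(\mathbf a)}n\Big\}. \tag{4}$$

Since $d$ is nonincreasing, positive $a_\nu$ suffice in the infimum. Formula (4) is an instance of the convex program that Juditsky and Nemirovski [2018] use for linear recovery in Gaussian noise.

**Theorem 1.** *Under Assumption 1, for every $\mathbf a$ with $d(\mathbf a)<\infty$,*
$$\mathbb E\,\mathrm{regret}(\widehat f_{W_{\mathbf a}})\le\sum_\nu a_\nu\epsilon_\nu+\frac{d(\mathbf a)}n .$$
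*Hence $M\le R$. In the basic setting, for $a,b>0$,*
$$d(a,b)=\sum_iw_{a,b}(\lambda_i)^2,$$
*and the estimator has canonical coefficients $w_{a,b}(\lambda_i)\,\widehat{\mathbb E}[e_i(x)y]$, where $\widehat{\mathbb E}$ is the sample average.*

For fixed $\mathbf a$ the estimator does not use the $\epsilon_\nu$. Each of the following three choices already improves (1).

**Corollary 1.** *In the basic setting with $\epsilon_1=\epsilon_2=\epsilon$, the choices $(a,b)=(\frac18,1)$, $(1,1)$ and $(\frac32,\frac52)$ give the respective bounds*
$$\frac98\epsilon+\frac1n\sum_i\lambda_i^2,\qquad 2\epsilon+\frac1n\sum_i\lambda_i^4,\qquad 4\epsilon+\frac1n\sum_{i:\,\lambda_i>3/5}\lambda_i^4 .$$

*Proof.* The inequality $(1-\lambda)^2\le c_{1/8,1}(\lambda)$ follows from $4\lambda(1-\lambda)\le1$, and gives $w_{1/8,1}\le\lambda$. Likewise $(1-\lambda^2)^2\le c_{1,1}(\lambda)$ gives $w_{1,1}\le\lambda^2$. Finally $w_{3/2,5/2}\le w_{1,1}$, and $c_{3/2,5/2}(\lambda)\ge1$ for $\lambda\le3/5$. □

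### 3.2 A Matching Lower Bound

**Theorem 2.** *For all second moments, all $k,S,T,n$, and every finite $r$ with $0\le r\le R$,*
$$\sqrt M\ge(1-2\sqrt r-3\epsilon_1)\sqrt r-\sqrt{k/n}.$$
*If $\epsilon_1=\dots=\epsilon_k$, then also*
$$\sqrt M\ge(1-5\sqrt r)\sqrt r-\sqrt{k/n}.$$
*Both bounds hold even if $x$ is known to be Gaussian and $y\in\{-1,1\}$.*

Taking $r=R$ gives (2). With $k$ views and a common $\epsilon$, we get $M=(1+o(1))R$ whenever $k/n\ll R\ll1$. The theorem also settles which inequalities of the form (1) are true.

**Corollary 2.** *Consider the basic setting.*

1. *Let $a,b>0$ and $\varphi:[0,1]\to[0,\infty)$. The bound $M\le a\epsilon_1+b\epsilon_2+\frac1n\sum_i\varphi(\lambda_i)$ holds for all spectra, $\epsilon_1,\epsilon_2$ and $n$ if and only if $\varphi\ge w_{a,b}^2$.*
2. *With a common $\epsilon$, the bound $M\le C\epsilon+\frac1n\sum_i\lambda_i^2$ holds for all spectra, $\epsilon$ and $n$ if and only if $C\ge9/8$.*

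*Proof.* Sufficiency was shown above. For necessity, put $F_\lambda(a,b)=w_{a,b}(\lambda)^2$. This function is differentiable and nonincreasing. It is convex because $c_{a,b}(\lambda)$ is concave in $(a,b)$.

For part 1, fix $\lambda$ with $F_\lambda(a,b)>0$. Let $(\gamma_1,\gamma_2)=-\nabla F_\lambda(a,b)$ and $\zeta>0$. Take $m$ correlations equal to $\lambda$, with $n=m^2$ and $\epsilon_\nu=(\gamma_\nu+\zeta)/m$. Then $mR$ does not depend on $m$, and convexity gives $mR\ge a\gamma_1+b\gamma_2+F_\lambda(a,b)$. By Theorem 2, $M/R\to1$ as $m\to\infty$. Hence $F_\lambda(a,b)\le\varphi(\lambda)+\zeta(a+b)$, and we let $\zeta\to0$.

For part 2, take $m$ correlations equal to $1/2$ followed by infinitely many zeros, with $n=m^2$ and $\epsilon=4/(3m)$. The zeros force $b\ge1$, so
$$mR=\inf_{a>0,\ b\ge1}\big\{\tfrac43(a+b)+F_{1/2}(a,b)\big\}.$$
Since $\nabla F_{1/2}(\frac18,1)=(-\frac43,-\frac1{12})$, the minimum is at $(\frac18,1)$ and equals $\frac74$. Again $M/R\to1$, so $\frac43C+\frac14\ge\frac74$. □

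### 3.3 An Adaptive Estimator

The best $\mathbf a$ depends on the $\epsilon_\nu$, which are rarely known. The next theorem, proved in the Appendix, removes this dependence. The constant $C_\eta$ depends only on $\eta$.

**Theorem 3.** *For each $\eta\in(0,1)$ there are estimators, using only $\eta$, the second moments and the sample, with the following properties.*

1. *For any $k,S,T$, suppose Assumption 1 holds with a common $\epsilon$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{regret}(\widehat f)\le(1+\eta)R+C_\eta\frac{\log(2/\delta)}n .$$
2. *In the basic setting, the same bound holds without Assumption 1 when $R$ is replaced by*
$$r_D=\inf_{1\ge w_1\ge w_2\ge\dots\ge0}\ \sum_i\Big((1-w_i)^2\langle f,e_i\rangle^2+\frac{w_i^2}n\Big).$$

By Lemma 1, $r_D\le R$ for every pair $(\epsilon_1,\epsilon_2)$ for which Assumption 1 holds. So part 2 adapts to both parameters. The estimators do not depend on $\delta$, and integration gives expected regret at most $(1+\eta)R+2C_\eta/n$.

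### 3.4 The Bias-Variance Tradeoff and Its Dual

We begin with the upper bound.

**Lemma 2.** *(Bias and Variance of a Filter) For every filter $W$ and every $u\in H$,*
$$\mathbb Ez_W=Wf,\qquad \mathbb E\langle u,z_W\rangle^2\le\|W^*u\|^2,\qquad \mathbb E\|z_W\|^2\le\|W\|_{HS}^2 .$$
*Consequently*
$$\mathbb E\,\mathrm{regret}(\widehat f_W)\le\mathrm{risk}(W):=\|(T-W)f\|^2+\|W\|_{HS}^2/n .$$
*Moreover $\|W_{\mathbf a}\|_{op}\le1$.*

*Proof.* We have $\langle u,z_W\rangle=y\,(W^*u)(x)$. Its mean is $\langle W^*u,f\rangle$. Its second moment is at most $\|W^*u\|^2$, by conditioning on $x$. Summing over a basis gives the third bound, and the bias-variance decomposition gives the fourth.

Now let $W$ be admissible, and suppose $\|W^*u\|>1$ for a unit vector $u$ in the range of $T$. The filter $W'=(I-uu^*)W+uu^*$ satisfies $T-W'=(I-uu^*)(T-W)$, so it is admissible too. It has $\|W'\|_{HS}^2=\|W\|_{HS}^2-\|W^*u\|^2+1$, so $W\ne W_{\mathbf a}$. □

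*Proof (of Theorem 1).* The first claim follows from Lemma 2 and (3). In the basic setting, Lemma 1 shows that the diagonal operator with entries $w_{a,b}(\lambda_i)$ satisfies (3). Conversely, let $W$ be admissible. Evaluating (3) at $h_i$ gives $\|e_i-We_i\|^2\le c_{a,b}(\lambda_i)$. Hence $\|We_i\|\ge w_{a,b}(\lambda_i)$ for every $i$. □

The lower bound rests on two lemmas, both proved in the Appendix. For a linear map $L:\mathbb R^p\to H$, write

$$G=L^*SL,\qquad\Gamma=(I+nG)^{-1},\qquad B=TL\Gamma,$$
$$\Phi(L)=\mathrm{tr}(TL\Gamma L^*T)=\|B\|_{HS}^2+n\,\mathrm{tr}(BGB^*). \tag{5}$$

The first lemma supplies a Gaussian prior, the law of $Lu$ for standard normal $u$, that satisfies Assumption 1 on average.

**Lemma 3.** *If $0<r<R$ and $r\le1$, there are $p$ and $L$ with*
$$\|Q_\nu L\|_{HS}^2\le\epsilon_\nu\ \text{ for all }\nu,\qquad\|TL\|_{HS}^2\le\sqrt r,\qquad\Phi(L)\ge\frac r{1+\sqrt r}.$$

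The second turns constraints that hold on average into constraints that always hold. Its cost does not depend on the dimension. Let $\gamma$ be the standard normal density on $\mathbb R^p$.

**Lemma 4.** *Let $A_1,\dots,A_J$ be positive semidefinite $p\times p$ matrices, and let $\zeta>0$. There is a smooth compactly supported $g$ with*
$$\int g^2\gamma=1,\qquad\int\|\nabla g\|^2\gamma\le2J+\zeta,$$
*such that $u^\top A_ju\le\mathrm{tr}A_j$ for all $j$ and all $u$ in the support of $g$.*

*Proof (of Theorem 2).* By continuity we may assume $0<r<R$. We prove the first bound, which is trivial unless $2\sqrt r+3\epsilon_1<1$ and $r>k/n$. Take $L$ from Lemma 3 and write $\Phi=\Phi(L)$. Then $\Phi\ge r/2\ge1/n$.

*The prior.* Apply Lemma 4 to the $k+1$ matrices $L^*Q_\nu L$ and $L^*TL$, with $\zeta=1$. Draw $u$ from the density $\pi=g^2\gamma$, and put $\theta=Lu$ and $v=2\nabla g(u)/g(u)$. Then
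$$\mathbb E\|v\|^2\le4(2k+3)\le16k,\qquad\|Q_\nu\theta\|^2\le\epsilon_\nu,\qquad\|\theta\|^2\le\sigma:=\sqrt r+\epsilon_1<1 .$$
The last bound uses $I-T\preceq Q_1$.

*The distributions.* Let $x$ be centered Gaussian with the given second moments. Put $\theta'=S\theta$, $\theta''=\theta-\theta'$ and $\alpha=(1+2\epsilon_1)^{-1/2}$. Let $\kappa=\mathbb E|N(0,1)|$, so that $\kappa^2>1/2$. Let $y\in\{-1,1\}$ have conditional mean
$$\alpha\Big(\sin\theta'(x)+\frac{\|\theta''\|}{\kappa}\cos\theta'(x)\ \mathrm{sign}\,\theta''(x)\Big).$$
This lies in $[-1,1]$ by Cauchy–Schwarz, since $\|\theta''\|^2\le\epsilon_1$. The range of $S$ and its orthogonal complement are independent. Testing against each of them, with Gaussian integration by parts, gives
$$f=\alpha e^{-\|\theta'\|^2/2}\,\theta .$$
So Assumption 1 holds.

Given only the views in the labeled sample, $y$ has mean $\alpha\sin\langle u,\xi\rangle$, where $\xi\sim N(0,G)$ is a function of those views. The likelihood $p_u$ of the sample is therefore smooth and positive. Its Fisher information is
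$$n\,\mathbb E\left[\frac{\alpha^2\cos^2\langle u,\xi\rangle}{1-\alpha^2\sin^2\langle u,\xi\rangle}\,\xi\xi^\top\right]\preceq nG .$$

*The information inequality.* We use the van Trees argument [Gill and Levit, 1995]. Let $\psi(u)=Tf$. We may assume $\|\widehat f\|\le1$, since projecting onto the unit ball cannot increase the regret. Put $s_1=\nabla_u\log p_u$ and $s_2=\nabla\log\pi=v-u$. From now on, expectations include the prior. Integration by parts in $u$ and Cauchy–Schwarz give
$$\mathbb E\langle\psi'(u),B\rangle_{HS}=\mathbb E\big\langle\widehat f-\psi(u),\,B(s_1+s_2)\big\rangle\le X\sqrt{\mathbb E\,\mathrm{regret}(\widehat f)}, \tag{6}$$
where $\psi'$ is the derivative of $\psi$ and $X^2=\mathbb E\|B(s_1+s_2)\|^2$.

For the left side of (6), differentiation gives
$$\langle\psi'(u),B\rangle_{HS}=\alpha e^{-\|\theta'\|^2/2}\big(\Phi-\langle T\theta,BL^*S\theta\rangle\big).$$
Because $T=TS$, we have $\|BL^*S\|_{op}\le\|G\Gamma\|_{op}\le1/n\le\Phi$. The left side of (6) is thus at least
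$$\alpha e^{-\sigma/2}(1-\sigma)\Phi\ge(1-\epsilon_1-\tfrac32\sigma)\Phi .$$

To bound $X$, note that $\|B\|_{op}^2\le\|\Gamma G\Gamma\|_{op}\le1/(4n)$. Hence $\mathbb E\|Bv\|^2\le4k/n$. The score $s_1$ has mean zero given $u$, and $\mathbb E[s_2u^\top]=-I$. Therefore
$$\begin{aligned}X^2&=\mathbb E\|Bs_1\|^2+\mathbb E\|Bs_2\|^2\\&\le n\,\mathrm{tr}(BGB^*)+\|B\|_{HS}^2+\mathbb E\langle Bs_2,Bv\rangle\\&\le\Phi+2X\sqrt{k/n}.\end{aligned}$$
Solving this quadratic inequality gives $\Phi/X\ge\sqrt{\Phi+k/n}-\sqrt{k/n}$. Also $\sqrt\Phi\ge(1-\frac12\sqrt r)\sqrt r$. Substituting in (6),
$$\sqrt M\ge(1-\tfrac52\epsilon_1-\tfrac32\sqrt r)(1-\tfrac12\sqrt r)\sqrt r-\sqrt{k/n},$$
which implies the first bound.

*A common $\epsilon$.* If $\epsilon\le\sqrt r$, the second bound follows from the first. Otherwise we may assume $5\sqrt r<1$ and $r>k/n$. Take $L$ from Lemma 3 and replace it by $TL$. This does not decrease $\Phi$, since $L^*TL\preceq L^*SL$. The new map satisfies the conclusions of Lemma 3 with every $\epsilon_\nu$ equal to $\sqrt r$. The argument above, applied to this smaller class of distributions, gives the second bound. □

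## 4 Discussion

**Does it help to see both views in the labeled sample?** It can change the order of the regret. Suppose there are $m$ canonical correlations, all equal to $\lambda\in(0,1)$. In the basic setting, minimizing (4) by Cauchy–Schwarz gives
$$R=\frac{\rho\, m/n}{\rho+m/n},\qquad\rho=\frac{(\lambda\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2}{1-\lambda^2}.$$
If instead $S=I$ and $T=P_1$, the filter $P_1P_2$ is admissible for $(0,1)$, so $R\le\epsilon_2+\sum_i\lambda_i^2/n$. This filter is the linear form of the two-step predictor of Tosh et al. [2021]. For $\epsilon_1=m/(n\lambda^2)$ and $\epsilon_2=\lambda^2m/n$, the first value is at least $m/(2n)$ and the second is at most $2\lambda^2m/n$. Both predictors use only the first view.

**Do further views help?** They can make an otherwise vacuous guarantee useful. Let $H$ be the orthogonal sum of three infinite dimensional spaces, and let view $\nu$ omit the $\nu$-th. Every pair of views has infinitely many correlations equal to 1, so (1) is infinite for every pair. Yet $P_1=Q_2+Q_3$, so $R\le\epsilon_2+\epsilon_3$ when $T=P_1$.

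**What remains as $n\to\infty$?** Take the basic setting with a common $\epsilon$ and infinitely many $\lambda_i\to0$. Then $d(a,b)$ is infinite for $b<1$ and finite for $b>1$, so $R\to\epsilon$. The worst-case regret therefore levels off at $\epsilon(1-O(\sqrt\epsilon))$. For each fixed distribution, however, $r_D\to0$, so the estimator of Theorem 3(2) is consistent.

**Are higher moments needed for high probability bounds?** Kakade and Foster suggest that they are. Theorem 3 shows that second moments suffice once the sample average is replaced by a robust estimator. We make no claim that this estimator is computationally efficient.

**What is not settled?** We do not determine the exact constant when $R$ is of order $k/n$ or smaller, or of order 1. The lower bound concerns the worst input distribution with the given second moments, and a particular one may be easier. As in (1), those moments are treated as known.

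**Related work.** McWilliams et al. [2013] apply (1) to views made of random features. Foster et al. [2008] study dimension reduction by CCA, and Sridharan and Kakade [2008] treat other losses under an information theoretic assumption. Tosh et al. [2021] bound the approximation error of contrastive representations under a nonlinear form of Assumption 1. Johnson et al. [2023] show that spectral features minimize worst-case approximation error for nearly view-invariant functions, and Zhai et al. [2024] give rates for regression with spectrally transformed kernels. To our knowledge, the minimax regret under Assumption 1 is not determined in this literature.

Comparing a linear estimator with a Gaussian prior is the method of Pinsker [1980], who treated one ellipsoid. For intersections of ellipsoids in Gaussian noise, Juditsky and Nemirovski [2018] give the program (4) and its finite dimensional dual, and prove optimality up to a logarithmic factor. The first half of the proof of Lemma 3 adapts their duality. For the present problem, Theorem 2 obtains the factor $1+o(1)$, with random design and bounded labels. Priors built from Dirichlet eigenfunctions appear in Bickel [1981]. The link between Gaussian correlation and exit probabilities, used for Lemma 4, is familiar from small ball theory [Li and Shao, 2001].

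Theorem 3 draws on robust mean estimation. Lugosi and Mendelson [2019] obtain sub-Gaussian deviations under second moments, and Lee and Valiant [2022] obtain the sharp leading constant in very high dimension. Our Lemma 5 is a tool of this kind, and it uses the Gaussian perturbation argument of Catoni and Giulini [2017]. We also use linear aggregation [Nemirovski, 2000], blockwise constant weights [Cavalier and Tsybakov, 2001], and intersections of confidence sets [Devroye et al., 2016].

## References

P. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 1981.

A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 2005.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

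L. Cavalier and A. Tsybakov. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*, 2001.

L. Devroye, M. Lerasle, G. Lugosi, and R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci.*, 1953.

D. Foster, S. Kakade, and T. Zhang. Multi-view dimensionality reduction via canonical correlation analysis. Report TTI-TR-2008-4, 2008.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

D. Johnson, A. El Hanchi, and C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.

A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 2018.

S. Kakade and D. Foster. Multi-view regression via canonical correlation analysis. *COLT*, 2007.

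J. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in very high dimensions. *ITCS*, 2022.

W. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19, 2001.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.

B. McWilliams, D. Balduzzi, and J. Buhmann. Correlated random features for fast semi-supervised learning. *NIPS*, 2013.

A. Nemirovski. Topics in non-parametric statistics. *Saint-Flour Lectures*, Springer, 2000.

M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.

K. Sridharan and S. Kakade. An information theoretic framework for multi-view learning. *COLT*, 2008.

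C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. *ALT*, 2021.

R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, and P. Ravikumar. Spectrally transformed kernel regression. *ICLR*, 2024.

## 5 Appendix

*Proof (of Lemma 1).* Put $s_i=\sqrt{1-\lambda_i^2}$, and define
$$p_i=\frac{P_2e_i-\lambda_i^2e_i}{\lambda_is_i},\qquad q_i=\frac{Q_2e_i}{s_i},$$
with the value 0 when the denominator vanishes. Since $\langle P_2e_i,e_j\rangle=\lambda_i^2\delta_{ij}$, the nonzero $p_i$ are orthonormal in the range of $Q_1$, and the nonzero $q_i$ are orthonormal in the range of $Q_2$. Also $s_ie_i=\lambda_ip_i+q_i$. By Cauchy–Schwarz,
$$s_i^2\langle h,e_i\rangle^2\le(\lambda_i^2/a+1/b)\big(a\langle h,p_i\rangle^2+b\langle h,q_i\rangle^2\big).$$
Divide by the first factor on the right, sum over $i$, and apply Bessel's inequality.

For equality take $h_i=e_i+tp_i$ with $t=b\lambda_is_i/(a+b\lambda_i^2)$. Then $Q_1h_i=tp_i$ and $Q_2h_i=(s_i-\lambda_it)q_i$, and $at^2+b(s_i-\lambda_it)^2=c_{a,b}(\lambda_i)$. □

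*Proof (of Lemma 3).* Let $\mathcal S$ be the convex set of finite rank operators $\Sigma\succeq0$ with $\mathrm{tr}(Q_\nu\Sigma)\le\epsilon_\nu$ for all $\nu$. Suppose that $\Phi(L)\le r$ whenever $LL^*\in\mathcal S$. Put
$$E_W=(T-W)^*(T-W),\qquad F(W,\Sigma)=\mathrm{tr}(E_W\Sigma)+\|W\|_{HS}^2/n .$$
The filter $W=nBL^*S$ has $(T-W)L=B$, so $F(W,LL^*)=\Phi(L)$ by (5). Thus each $\Sigma\in\mathcal S$ has $F(W,\Sigma)\le r$ for some $W$ in the ball of filters $\|W\|_{HS}^2\le nr$.

This ball is convex and weakly compact. The function $F$ is convex and weakly lower semicontinuous in $W$, and affine in $\Sigma$. Under these conditions $\min_W\sup_\Sigma F=\sup_\Sigma\min_WF$ [Fan, 1953]. So there is one filter $W$ with
$$\beta:=\sup_{\Sigma\in\mathcal S}\mathrm{tr}(E_W\Sigma)\le r-\|W\|_{HS}^2/n .$$
The $k$ constraints defining $\mathcal S$ are strict at $\Sigma=0$. Lagrange duality therefore gives $\mathbf a\ge0$ with
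$$\mathrm{tr}(E_W\Sigma)+\sum_\nu a_\nu\big(\epsilon_\nu-\mathrm{tr}(Q_\nu\Sigma)\big)\le\beta$$
for all finite rank $\Sigma\succeq0$. Taking $\Sigma=0$ gives $\sum_\nu a_\nu\epsilon_\nu\le\beta$. Taking large multiples of rank one operators gives (3). Hence $R\le r$, a contradiction.

So some $L$ has $LL^*\in\mathcal S$ and $\Phi(L)>r$. Scaling it down gives $L_0$ with $L_0L_0^*\in\mathcal S$ and $\Phi(L_0)=r$. Let $G_0=L_0^*SL_0$, and now set
$$L=L_0(I+\sqrt r\,nG_0)^{-1/2}.$$
Then $LL^*\preceq L_0L_0^*$, which gives the first claim. The second follows from $(I+\sqrt r\,nG_0)^{-1}\preceq r^{-1/2}(I+nG_0)^{-1}$. The third follows from
$$L\Gamma L^*=L_0\big(I+(1+\sqrt r)nG_0\big)^{-1}L_0^*\succeq\frac{L_0(I+nG_0)^{-1}L_0^*}{1+\sqrt r}.\qquad\square$$

*Proof (of Lemma 4).* Discard any zero matrices. Put $q_j(u)=\mathrm{tr}A_j-u^\top A_ju$ and $\Omega=\bigcap_j\{q_j>0\}$. Let $U_t$ be the stationary Ornstein–Uhlenbeck process with generator $\mathcal L=\Delta-u\cdot\nabla$. Let $\tau_j$ be the first time at which $q_j(U_t)\le0$.

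We have $\mathcal Lq_j=-2q_j$, so $e^{2t}q_j(U_t)$ is a martingale. Stopping it at $\tau_j$, on the event $q_j(U_0)>0$, gives
$$0<\mathbb E\,q_j(U_0)_+=e^{2t}\,\mathbb E[q_j(U_t);\tau_j>t]\le e^{2t}\,\mathrm{tr}A_j\ \Pr(\tau_j>t).$$

The Gaussian correlation inequality [Royen, 2014] states that $\mu(K\cap K')\ge\mu(K)\mu(K')$ for any centered Gaussian measure $\mu$ on a Euclidean space and any closed symmetric convex sets $K,K'$. Apply it repeatedly to the events
$$\{U_s^\top A_jU_s\le\rho\,\mathrm{tr}A_j\ \text{ for all }s\in F\},$$
where $F\subset[0,t]$ is finite and $\rho<1$. Let $F$ increase to a dense set, and then let $\rho\uparrow1$. By continuity of the paths,
$$\Pr(\min_j\tau_j>t)\ge\prod_j\Pr(\tau_j>t)\ge c\,e^{-2Jt},$$
where $c>0$ does not depend on $t$.

The process killed on leaving $\Omega$ has a self-adjoint semigroup on $L^2(\Omega,\gamma)$. By the variational formula for the bottom of the Dirichlet spectrum, its norm at time $t$ is $e^{-\mu_0t}$, where
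$$\mu_0=\inf\Big\{\int\|\nabla g\|^2\gamma:\ g\in C_c^\infty(\Omega),\ \int g^2\gamma=1\Big\}.$$
Applying the semigroup to the constant function gives $\Pr(\min_j\tau_j>t)\le e^{-\mu_0t}$. Letting $t\to\infty$ yields $\mu_0\le2J$. □

Theorem 3 needs a robust replacement for the sample average that preserves the sum of squared bias and variance. Below, $C$ denotes an absolute constant and $C_\eta$ a constant depending only on $\eta$. Both may change from line to line.

**Lemma 5.** *Let $z$ take values in a known finite dimensional subspace $E\subset H$, with $\mathbb E\langle u,z\rangle^2\le\|u\|^2$ for all $u$ and $\mathbb E\|z\|^2\le d$. For $\eta\in(0,1)$ and $t\ge2$ there is an estimator $\widehat\mu$, depending only on $E,\eta,t$ and $n$ independent copies of $z$, with the following property. For each fixed $h\in H$, with probability at least $1-2e^{-t}$,*
$$\|\widehat\mu-h\|\le(1+2\eta)\sqrt{\|\mathbb Ez-h\|^2+d/n}+C_\eta\sqrt{t/n}.$$

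*Proof.* Put $\ell=\sqrt n/\eta$, $\tau=\sqrt{n/t}$ and $\omega=(\sqrt t+(dt)^{1/4})/\sqrt n$. Replace $z$ by $z\mathbf 1\{\|z\|\le\ell\}$. By Cauchy–Schwarz in each direction, the mean moves by at most $\Pr(\|z\|>\ell)^{1/2}\le\eta\sqrt{d/n}$. Also $C\eta^{-2}\omega\le\eta\sqrt{d/n}+C_\eta\sqrt{t/n}$. It therefore suffices to assume $\|z\|\le\ell$ and to prove the bound
$$\sqrt{\|\mathbb Ez-h\|^2+d/n}+C\eta^{-2}\omega. \tag{7}$$

Let $\chi$ clip real numbers to $[-\tau,\tau]$, and define
$$\Psi(u)=\frac1n\sum_m\chi(\langle u,z_m\rangle),\qquad Z(v)=\sup_{\|u\|\le1}|\Psi(u)-\langle u,v\rangle| .$$
Let $\widehat\mu$ be the minimizer of $Z$ over $E$ with least norm, and let $\bar z$ be the sample average. Then
$$\|\widehat\mu-h\|\le Z(\widehat\mu)+Z(h),\qquad Z(\widehat\mu)\le Z(\bar z),\qquad Z(h)\le Z(\bar z)+\|\bar z-h\| .$$
The first term of (7) bounds $\mathbb E\|\bar z-h\|$. So it suffices to show that $\mathbb EZ(\bar z)\le C\eta^{-2}\omega$, and that each of $Z(\widehat\mu)$ and $Z(h)$ exceeds its mean by more than $C\omega$ with probability at most $e^{-t}$.

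*The expectation.* For $s>0$ let $N_s(u)=\#\{m:|\langle u,z_m\rangle|>s\}$ and $p_s(u)=\Pr(|\langle u,z\rangle|>s)$. Then $\mathbb E\exp(N_s(u)-2np_s(u))\le1$. Let $\xi\sim N(0,\sigma^2I_E)$, where
$$\sigma^2=\frac{s^2}{8\ell^2\Lambda},\qquad\Lambda=\log(e+ds^2/n).$$
For $u$ in the unit ball of $E$, the law of $u+\xi$ has relative entropy at most $1/(2\sigma^2)$ with respect to that of $\xi$. The Gibbs variational inequality and Jensen's inequality give
$$\mathbb E\sup_{\|u\|\le1}\mathbb E_\xi\big[N_s(u+\xi)-2np_s(u+\xi)\big]\le\frac1{2\sigma^2}.$$
By symmetry of $\xi$, we have $\mathbb E_\xi N_s(u+\xi)\ge N_s(u)/2$. Chebyshev's inequality and the Gaussian tail bound give
$$\mathbb E_\xi p_s(u+\xi)\le\frac4{s^2}+2\,\mathbb Ee^{-\Lambda\ell^2/\|z\|^2}\le\frac4{s^2}+\frac{2e^{-\Lambda}d}{\ell^2}\le\frac6{s^2}.$$
The middle step uses $e^{-\Lambda x}\le e^{-\Lambda}/x$ for $x,\Lambda\ge1$. Hence $\mathbb E\sup_uN_s(u)\le C\eta^{-2}n\Lambda/s^2$. Since $\Lambda\le C(1+(ds^2/n)^{1/4})$,
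$$\mathbb EZ(\bar z)\le\frac1n\int_\tau^\infty\mathbb E\sup_{\|u\|\le1}N_s(u)\,ds\le C\eta^{-2}\omega .$$

*The deviations.* We use Theorem 2 of Boucheron et al. [2005]. Let $F$ be a function of independent variables, and obtain $F^{(m)}$ by resampling the $m$-th one. Let $V^+(F)$ be the conditional expectation of $\sum_m(F-F^{(m)})_+^2$ given the original variables. Then for $t\ge2$,
$$\|(F-\mathbb EF)_+\|_{L^t}\le\big(3t\,\|V^+(F)\|_{L^{t/2}}\big)^{1/2}. \tag{8}$$

Let $Y=\sup_{\|u\|\le1}\sum_m\chi(\langle u,z_m\rangle)^2$. Symmetrization and contraction give $\mathbb EY\le n+4\tau\sqrt{nd}$. Since $V^+(Y)\le\tau^2Y$, (8) gives
$$\|Y\|_{L^t}\le2\,\mathbb EY+3t\tau^2\le Cn(1+\sqrt{d/t}).$$

Both $Z(h)$ and $Z(\widehat\mu)$ are maxima of $\int\Psi\,d\mu-c_\mu$ over a fixed family of signed measures $\mu$ on the unit ball, of total variation at most 1, with nonrandom $c_\mu$. For $Z(h)$ the measures are signed point masses. For $Z(\widehat\mu)$, by Hahn–Banach, they are the measures that annihilate linear functions, and $c_\mu=0$. Evaluating at a maximizing measure and using Jensen's inequality gives $V^+\le2(Y+n)/n^2$ in both cases. The right side of (8) is then at most $C\omega$, and Markov's inequality finishes the proof. □

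*Proof (of Theorem 3).* It suffices to treat $\eta\le1/4$ and to obtain $1+C\eta$ in place of $1+\eta$. We project the final estimator onto the unit ball, so its regret is at most 4. In particular we may assume $n\ge1/\eta$. Write $r$ for $R$ in part 1 and for $r_D$ in part 2.

*Step 1: short lists of filters.* For each $\rho\ge1/(\eta n)$ we construct, from the second moments alone, a list $\mathcal W(\rho)$ of at most $N=N(\eta)$ filters. They have finite rank and operator norm at most 1. Whenever $\rho\ge r$, one of them has risk at most $(1+C\eta)\rho$.

For part 1 we may assume $\epsilon\le1$, since $\|f\|\le1$. Let $R(s)$ be the value of (4) with every $\epsilon_\nu=s$. This function is concave, and it is either always infinite or finite and continuous on $(0,\infty)$. Take the largest $s\in(0,1]$ with $R(s)\le\rho$. If there is none, list only the zero filter. Otherwise choose $\mathbf a$ with $s\sum_\nu a_\nu+d(\mathbf a)/n\le(1+\eta)\rho$. List one truncation of the singular value expansion of $W_{\mathbf a}$ that is within $\eta\sqrt\rho$ of it in operator norm. If $\rho\ge r$ then $\epsilon\le s$, so this filter has the required risk. Its norm is at most 1 by Lemma 2.

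For part 2, cut the indices into consecutive blocks of length $b=\lceil\eta n\rho\rceil\le2\eta n\rho$. List the diagonal filters that are constant on blocks, vanish beyond the first $1+2\eta^{-3}$ blocks, and have all nonzero entries among the integer powers of $1+\eta$ in $[\eta,1]$.

To check this list, let $\rho\ge r$ and take monotone weights $w$ of risk at most $(1+\eta)\rho$. Define $w'$ on each block from the first weight of that block: use 0 if it is below $\eta$, and otherwise round it up to a power of $1+\eta$. The first weight of a block is at most every weight in the preceding block. Hence
$$0\le1-w_i'\le\frac{1-w_i}{1-\eta},\qquad\sum_i(w_i')^2\le b+(1+\eta)^2\sum_iw_i^2 .$$
Since $\sum_iw_i^2\le2n\rho$, at most $1+2\eta^{-3}$ blocks of $w'$ are nonzero. So $w'$ is listed and has the required risk.

*Step 2: candidates.* Put
$$t_j=\frac{2N}\eta(1+\eta)^j,\qquad\rho_j=\frac{Kt_j}n,\qquad\sigma_j=\eta\sqrt{\rho_j},$$
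where $K=K(\eta)\ge1$ is sufficiently large. The level $j$ runs from 1 to the first value with $\rho_j\ge4$. Note that $t_j\ge2Nj$ and $t_{j+1}\ge t_j+2$.

Hold out $\lceil\eta n\rceil$ examples. At least $(1-2\eta)n$ remain. On these, apply Lemma 5 with $t=t_j$ to $z_W$, for each $j$ and each $W\in\mathcal W(\rho_j)$. Call the results the candidates of level $j$. If $\rho_j\ge r$, then Lemma 5 with $h=Tf$ shows that, with probability at least $1-2e^{-t_j}$, one candidate $g$ of level $j$ satisfies
$$\|g-Tf\|^2\le(1+C\eta)\rho_j. \tag{9}$$

Let $\Pi_j$ project onto the span of the candidates of level at most $j$, and let $\Pi_0=0$. Given the candidates, $\Pi_j$ is a filter of rank at most $Nj\le t_j$. Apply Lemma 5 with $t=t_j$ to $z_{\Pi_j}$ on the held-out examples. For large $K$ this gives $v_j$ in the range of $\Pi_j$ such that, with probability at least $1-2e^{-t_j}$,
$$\|v_j-\Pi_jf\|\le\sigma_j. \tag{10}$$

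*Step 3: aggregation.* Take the least level $j_0$ for which some $h$ satisfies $\|\Pi_jh-v_j\|\le\sigma_j$ at all levels $j\ge j_0$. The last level always qualifies. Take the $h$ of least norm with this property. Let $b_j$ be the point of least norm in the closed ball of radius $2\sigma_j$ around $(\Pi_j-\Pi_{j-1})h$. Set $\widehat f=\sum_jb_j$.

Given $\delta$, let $i$ be the least level with $\rho_i\ge r$ and $t_i\ge\log(5/\delta)$. If there is none, the claimed bound exceeds 4 and holds trivially. Otherwise
$$\rho_i\le(1+\eta)r+C_\eta\log(2/\delta)/n .$$
With probability at least $1-5e^{-t_i}\ge1-\delta$, (9) holds at level $i$ and (10) holds at all levels $j\ge i$. On this event $j_0\le i$, so $\|\Pi_j(h-f)\|\le2\sigma_j$ for all $j\ge i$.

For $j>i$, the ball defining $b_j$ contains $(\Pi_j-\Pi_{j-1})f$. Since $b_j$ is the projection of 0 onto that ball, it is at least as close to this point as 0 is. Each $b_j$ lies in the range of $\Pi_j-\Pi_{j-1}$, and these ranges are orthogonal. Therefore
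$$\|(I-\Pi_i)(\widehat f-Tf)\|^2\le\|(I-\Pi_i)Tf\|^2\le(1+C\eta)\rho_i,$$
where the last step uses (9). For the remaining component,
$$\|\Pi_i(\widehat f-Tf)\|\le2\sigma_i+2\Big(\sum_{j\le i}\sigma_j^2\Big)^{1/2}\le C\sqrt{\eta\rho_i}.$$
Adding the two squared norms gives $\mathrm{regret}(\widehat f)\le(1+C\eta)\rho_i$, which proves the theorem. □
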